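# Time stepping accelerates the memoryless BFGS method for linearly constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit continuation method of Luo, Lv and Xiao combines a memoryless BFGS direction with a time-stepping scheme. We determine how fast an iteration of this type can be made by its time steps. For every smooth strongly convex objective with condition number at most $\kappa$, we construct positive step sizes that give relative error $\epsilon$ in $O(\sqrt\kappa\,\log(\kappa/\epsilon))$ iterations. This is the rate of Nesterov's accelerated method, and its order is optimal for $\epsilon\le1/\kappa$. No momentum term, restart or switch to another method is added. The scaling parameter alternates between two constants fixed in advance, and one constant suffices if two steps are taken on each search line. Two iterations cost three projected gradients and $O(\log\kappa)$ directional derivatives. The result is global, does not depend on the dimension, and needs no second derivatives.

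## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex on the feasible set. The ratio $\kappa=L/\mu$ measures the stiffness of the projected gradient flow.

Luo, Lv and Xiao [13] proposed an explicit continuation method, Eptctr, for linearly constrained problems. It preconditions the projected gradient by a BFGS matrix built from the last step only, and it replaces the line search by a time-stepping scheme. The intention is that this cheap matrix, with well-chosen time steps, should overcome the stiffness. Their analysis shows that the projected gradient tends to zero along a subsequence. It leaves open whether one secant pair and a choice of time steps can do better than steepest descent.

For first-order methods, the best possible convergence factor per iteration is $1-\Theta(\kappa^{-1/2})$ [14, 15]. The existing global bounds for plain quasi-Newton iterations on general strongly convex functions do not reach it. Liu and Nocedal [12] proved linear convergence of L-BFGS, with a factor no better than that of steepest descent. For full BFGS, Jin, Jiang and Mokhtari [9] obtain the factor $1-\Theta(1/\kappa)$. Their faster phases require a Lipschitz Hessian and begin after a number of iterations that grows with the dimension.

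With exact line searches, memoryless BFGS is the Polak–Ribière–Polyak conjugate gradient method [18], which is optimal on quadratics. On other strongly convex functions, however, Das Gupta, Freund, Sun and Taylor [5] computed examples where its first few iterations do no better than steepest descent.

Optimal rates have been obtained by changing the iteration. Karimi and Vavasis [10, 11] switch between conjugate gradient steps and accelerated steps. Jiang and Mokhtari [8] place a dense quasi-Newton matrix inside an accelerated proximal extragradient scheme. Acceleration by step sizes has been studied for gradient descent. There, predetermined steps give the complexity $\kappa^{0.7864\ldots}\log(1/\epsilon)$ [2] and cannot give a smaller exponent [7].

We prove that adaptive step sizes give the memoryless BFGS iteration the full accelerated rate. For $\kappa\ge10^4$, which can always be arranged by decreasing $\mu$, Theorem 1 gives

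$$\|x_k-x^*\|\le 13\,\kappa\,\exp\Big(-\frac{k}{60\sqrt\kappa}\Big)\|x_0-x^*\|. \tag{2}$$

The iteration is L-BFGS with memory one, as in [17, Section 7.2], with the usual secant pairs and with initial matrices fixed in advance. To our knowledge, this is the first such bound on the whole function class for a plain quasi-Newton iteration. The steps need not decrease $f$, and the scaling parameter differs from that of [13].

The proof treats the search line, rather than the iterate, as the state of the method. A step that stops far from the minimizer on the line translates the line by a gradient step. A step that stops close to it rotates the line. We show that these two motions can do the work of the two sequences in an accelerated method.

Our merit function is Nesterov's [15]. Its combination with a line minimization is taken from geometric descent and related methods [4, 6, 16]. The distinction between large and small gradients appears in the motivation of linear coupling [1]. The new part is the realization of these motions by the BFGS formula through step sizes only.

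Section 2 constructs the method, and Section 3 proves (2). Section 4 compares the result with the lower bound, and Section 5 states what remains open.

## 2 The explicit continuation method with the memoryless BFGS formula

### 2.1 The projected iteration

Let $\mathcal F=\{x:Ax=b\}$ be nonempty. Let $P$ be the orthogonal projector onto the null space of $A$, and put $g(x)=P\nabla f(x)$. We assume that $f$ is differentiable and that, with $\mu>0$,

$$\frac\mu2\|x'-x\|^2\le f(x')-f(x)-g(x)^T(x'-x)\le\frac L2\|x'-x\|^2\qquad(x,x'\in\mathcal F). \tag{3}$$

Then (1) has a unique solution $x^*$, with value $f^*$. For $s=x'-x$ and $y=g(x')-g(x)$, the following consequences of (3) are standard [15, Section 2.1]:

$$\mu\|s\|^2\le y^Ts\le L\|s\|^2,\qquad \|y\|^2\le L\,y^Ts, \tag{4}$$

$$\max\{\mu\|x-x^*\|^2,\ \|g(x)\|^2/L\}\le 2(f(x)-f^*)\le\|g(x)\|^2/\mu. \tag{5}$$

Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Starting from $x_0\in\mathcal F$ and $d_0=-g_0$, we consider

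$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-H(\sigma_{k+1};s_k,y_k)\,g_{k+1}, \tag{6}$$

where

$$H(\sigma;s,y)=I-\frac{ys^T+sy^T}{y^Ts}+\Big(\sigma+\frac{y^Ty}{y^Ts}\Big)\frac{ss^T}{y^Ts}. \tag{7}$$

The matrix $H/\sigma$ is the inverse BFGS update of $I/\sigma$. Since $s_k$, $y_k$ and $g_k$ lie in the null space of $A$, all iterates are feasible. Apart from its safeguard and its rejection of steps, Eptctr is the case $\sigma=y^Ty/y^Ts$ and $\alpha_k=\Delta t_k/(1+\Delta t_k)$.

We assume $\kappa\ge10^4$, fix any $\omega\in[\kappa^9,\infty]$, and prescribe

$$\sigma_k=L\quad(k\text{ even}),\qquad \sigma_k=\omega L\quad(k\text{ odd}). \tag{8}$$

For $\omega=\infty$ and odd $k$, we take as the direction the limit of $d_k/\sigma_k$, namely

$$d_k=-\frac{s_{k-1}^Tg_k}{y_{k-1}^Ts_{k-1}}\,s_{k-1}. \tag{9}$$

**Remark 1.** The case $\omega=\infty$ is the simplest form of the method. It uses the single scaling $L$, takes two steps on each search line, and builds the matrix from the second step. A finite $\omega$ gives an iteration that is literally of the form (6).

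Replacing $f,\sigma_k,\alpha_k$ by $f/L,\sigma_k/L,L\alpha_k$ does not change the iterates of (6). In Sections 2 and 3 we therefore normalize

$$L=1,\qquad\mu=q^2,\qquad q=\kappa^{-1/2}\le10^{-2}.$$

### 2.2 Properties of the updating formula

**Lemma 1.** *Let $u\ne p$ be feasible points. Put $s=p-u$, $y=g(p)-g(u)$ and $e=\pm s/\|s\|$, and define*

$$c=\frac{y^Ts}{\|s\|^2},\qquad\bar y=\frac{y}{e^Ty},\qquad V=I-\bar ye^T.$$

*Then $H(\sigma;s,y)=V^TV+\sigma ee^T/c$, and*

$$q^2\le c\le1,\qquad\|V\|\le\|\bar y\|\le c^{-1/2}\le1/q. \tag{10}$$

*Moreover, $H=H(1;s,y)$ satisfies*

$$Hy=s,\qquad Hr=r-(\bar y^Tr)e\ \text{ if }e^Tr=0,\qquad \tfrac12I\preceq H\preceq2q^{-2}I. \tag{11}$$

**Proof.** The representation of $H$ follows by expanding $V^TV$. The bounds on $c$ and $\|\bar y\|$ follow from (4).

Write $\bar y=e+\bar y_\perp$ and $x=\xi e+x_\perp$, with $\bar y_\perp$ and $x_\perp$ orthogonal to $e$. Then

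$$\|Vx\|=\|x_\perp-\xi\bar y_\perp\|\le(1+\|\bar y_\perp\|^2)^{1/2}\|x\|=\|\bar y\|\,\|x\|.$$

This proves (10), and hence $H\preceq2q^{-2}I$.

The two identities in (11) follow from $Vy=0$ and $Vr=r$. They show that $B=I-ee^T+c\bar y\bar y^T$ satisfies $HBe=e$, and $HBr=r$ for $r\perp e$. Thus $B=H^{-1}$. Since $0\preceq B\preceq2I$ by (10), we obtain $H\succeq I/2$. ∎

The second identity in (11) is Shanno's link with conjugate gradients [18]. The eigenvalue bound $1/2$ is the counterpart of [13, Lemma 1].

### 2.3 The motion of the search line

Let $z$ minimize $f$ on a feasible line with unit direction $e$. Put $r=g(z)$, so that $e^Tr=0$. Suppose that two consecutive iterates are $z$ and $p=z-\delta_0e$, and let $H$ and $\bar y$ belong to this pair. By (11),

$$p-Hg(p)=z-Hr=z+he-r,\qquad h=\bar y^Tr.$$

The next search line is therefore

$$\ell(\theta)=z+\big(\theta(\delta_0+h)-\delta_0\big)e-\theta r,\qquad\theta\in\mathbb R. \tag{12}$$

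This formula is exact for nonquadratic $f$. The gradient at $p$ enters it only through the number $h$.

If $|\delta_0|$ is large, the new line is close to the old one translated by $-r$. This decreases the minimum of $f$ on the line by a multiple of $\|r\|^2$. If $|\delta_0|$ is small, the line rotates, and a distant point on it can move by a large multiple of $-r$.

The difficulty is that $h$ depends on $\delta_0$ and is bounded only by $\sqrt\kappa\,\|r\|$. A prescribed rotation must therefore be found by solving a scalar equation, and it may increase the minimum of $f$ on the line. We shall show that this increase is $O(\|r\|^2)$. Accordingly, we rotate when $r$ is small and translate when $r$ is large.

### 2.4 The time-stepping scheme

A *cycle* consists of the iterations $k$ and $k+1$, with $k$ even. The scheme keeps an error bound $R$ and a point $v$ on the current search line. This point is determined by one scalar, and it affects the iterates only through the step sizes.

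**Algorithm 1.** Choose $x_0\in\mathcal F$, and set $d_0=-g_0$ and $R=\infty$. For $k=0,2,4,\dots$, perform the following steps.

**Step 1.** Stop if $g_k=0$. If $R>2\|g_k\|/q^2$, set $R=2\|g_k\|/q^2$ and $v=x_k$. Put $e=d_k/\|d_k\|$ and $\tau=q^6R$.

**Step 2.** By bisection on the segment $v+[-2R,2R]\,e$, find $\hat z$ with $|e^Tg(\hat z)|\le q^2\tau$. Put $\hat r=g(\hat z)$ and $\hat D=e^T(v-\hat z)$. For $2\tau\le|\delta|\le4R$, define

$$u(\delta)=\hat z+2\tau\,\mathrm{sign}(\delta)\,e,\qquad p(\delta)=\hat z-\delta e,\qquad \hat h(\delta)=\frac{\hat r^T\big(g(p(\delta))-g(u(\delta))\big)}{e^T\big(g(p(\delta))-g(u(\delta))\big)}.$$

For $|\delta|<2\tau$, put $\hat h(\delta)=\hat h(2\tau)$.

**Step 3.** Choose $\delta$ and $t$ as follows.

- *Translation.* If $\|\hat r\|^2>q^3R^2/10$, set
$$\delta=4R,\qquad t=\frac{4R+\hat D}{4R+\hat h(4R)}.$$
- *Rotation.* Otherwise set $t=1/q$. By bisection on $[-4R,4R]$, find $\delta$ with $|F(\delta)|\le\tau$, where
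$$F(\delta)=(1-q)\delta+\hat h(\delta)-q(1-q)\hat D.$$
If $|\delta|<2\tau$, replace $\delta$ by $2\tau$.

**Step 4.** Put $u=u(\delta)$ and $p=p(\delta)$. Perform two iterations of (6), with the scalings (8) and the step sizes

$$\alpha_k=\frac{e^T(u-x_k)}{\|d_k\|},\qquad\alpha_{k+1}=\frac{\|p-u\|}{\|d_{k+1}\|}.$$

**Step 5.** Set $v=x_{k+2}+t\,d_{k+2}$, and replace $R$ by $(1-q/30)R$.

Step 1 changes neither the iterate nor the direction, so it is not a restart. Step 4 gives $x_{k+1}=u$, and we shall see that $x_{k+2}$ is equal or very close to $p$. The two bisections use only derivatives of $f$ along $e$ and $\hat r$, so they need no projection.

## 3 Algorithm Analysis

For $x,v\in\mathcal F$, define the merit function

$$\Phi(x,v)=2q^{-2}\big(f(x)-f^*\big)+\|v-x^*\|^2.$$

By (3) and (5),

$$2(f(x')-f^*)\le\Big(\sqrt{2(f(x)-f^*)}+\|x'-x\|\Big)^2.$$

The triangle inequality in $\mathbb R^2$ then gives

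$$\sqrt{\Phi(x',v')}\le\sqrt{\Phi(x,v)}+\|x'-x\|/q+\|v'-v\|. \tag{13}$$

Lemmas 2–4 concern one cycle, with $R$ and $v$ taken after Step 1. Let $z$ minimize $f$ on the line $\Lambda=x_k+\mathbb Re$. These lemmas assume

$$v\in\Lambda,\qquad\Phi(z,v)\le R^2, \tag{14}$$

which we verify by induction in Theorem 1.

Put $r=g(z)$ and $D=e^T(v-z)$. For a pair $u,p$ of Step 2, let $s,y,c,\bar y,V,H$ be as in Lemma 1. Put $h=\bar y^Tr$, define $\delta_0$ by $p=z-\delta_0e$, and define $\ell$ by (12).

We first show that the step sizes are well defined.

**Lemma 2.** *Under (14), we have*

$$\|z-x^*\|\le R,\qquad|D|\le\sqrt2R,\qquad\|r\|\le qR. \tag{15}$$

*For every $\delta$ with $2\tau\le|\delta|\le4R$, the point $z$ lies strictly between $u$ and $p$, and*

$$\|\hat r-r\|,\ |\hat D-D|,\ |\delta_0-\delta|\le\tau,\qquad|\hat h(\delta)-h|\le\tau/q,\qquad|h|\le R, \tag{16}$$

$$\tau\le\|u-z\|\le3\tau,\qquad4\tau\le\|s\|\le4R+2\tau. \tag{17}$$

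*Both bisections stop after $O(\log\kappa)$ trials. Moreover, $0<t<2$ in a translation, and $\alpha_k>0$.*

**Proof.** By (5) and (14), we have $\|z-x^*\|^2+\|v-x^*\|^2\le R^2$ and $\|r\|^2\le q^2R^2$. This gives (15).

The function $\xi\mapsto e^Tg(v+\xi e)$ has difference quotients in $[q^2,1]$ and vanishes at $-D\in(-2R,2R)$. Hence the first bisection stops after $\log_2(4q^{-8})+O(1)$ trials, and $\|\hat z-z\|\le\tau$. The position of $z$ and the estimates (16) and (17) now follow from the definitions, (4) and (10).

In particular, $|\hat D|\le1.5R$ and $|\hat h|\le1.01R$. Thus $0<t<2$ in a translation, and $F(-4R)<0<F(4R)$.

Next let $\delta$ and $\delta'$ have the same sign and modulus at least $2\tau$. Their pairs share the point $u$. Using primes for the second pair, we have

$$\bar y-\bar y'=\frac{V'(y-y')}{e^Ty},\qquad\|y-y'\|\le|\delta-\delta'|,\qquad|e^Ty|=c\|s\|\ge4q^2\tau.$$

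Since $\|V'\|\le1/q$ and $\|\hat r\|\le2qR$, it follows that

$$|\hat h(\delta)-\hat h(\delta')|\le\tfrac12q^{-8}|\delta-\delta'|.$$

The values $\delta=\pm2\tau$ give the same unordered pair, so $\hat h(-2\tau)=\hat h(2\tau)$. Hence $F$ is $q^{-8}$-Lipschitz on $[-4R,4R]$. The second bisection therefore stops after $\log_2(8q^{-14})+O(1)$ trials.

Finally, since $k$ is even, $d_k=-H_kg_k$ for a matrix with $\frac12I\preceq H_k\preceq2q^{-2}I$. Thus $\|d_k\|^2\le2q^{-2}g_k^TH_kg_k$. Step 1 ensures $\|g_k\|\ge q^2R/2$, so

$$-e^Tg_k=\frac{g_k^TH_kg_k}{\|d_k\|}\ge\frac q2\|g_k\|\ge\frac{q^3R}4.$$

By (4), $e^T(z-x_k)\ge q^3R/4>3\tau$. Together with (17), this gives $\alpha_k>0$. ∎

From now on, $u$ and $p$ are the points chosen in Step 4. The next lemma shows that the computed search line is close to (12).

**Lemma 3.** *Under (14), we have $d_{k+1}\ne0$ and*

$$\|x_{k+2}+\theta d_{k+2}-\ell(\theta)\|\le9(1+\theta)q^4R\qquad(\theta\ge0). \tag{18}$$

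**Proof.** (i) We first estimate the direction $d_{k+1}$. Let $e_1=s/\|s\|$. Since $z$ lies between $u$ and $p$, (4), (15) and (17) give

$$-e_1^Tg(u)\ge q^2\tau=q^8R,\qquad\|g(u)\|\le2qR.$$

If $\omega=\infty$, the direction (9) is a positive multiple of $e_1$.

If $\omega<\infty$, apply Lemma 1 to the pair $x_k,u$, and call its quantities $V_0$ and $c_0$. Then

$$d_{k+1}=\beta e_1-V_0^TV_0\,g(u),\qquad\beta=-\frac{\omega\,e_1^Tg(u)}{c_0}\ge q^{-10}R,\qquad\|V_0^TV_0\,g(u)\|\le\frac{2R}q. \tag{19}$$

In both cases $d_{k+1}\neq0$, and the unit vector $e'=d_{k+1}/\|d_{k+1}\|$ satisfies

$$\|e'-e_1\|\le\eta:=4q^9.$$

(ii) We now compare the pair $u,p$ with the computed pair $u,x_{k+2}$. We denote the quantities of the latter by primes. In this part only, we orient the two pairs by $e_1$ and $e'$, which does not affect $V$ or $H$.

By Step 4, $s'=\|s\|e'$. Hence

$$\|y'-y\|\le\|x_{k+2}-p\|\le\eta\|s\|\le q^4R,\qquad|c'-c|\le2\eta.$$

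The identity

$$\bar y'-\bar y=\frac{y'-y}{c\|s\|}+\frac{c-c'}{c}\,\bar y'$$

and (10) give

$$\|V'-V\|\le\eta q^{-2}+2\eta q^{-3}+\eta q^{-1}\le3\eta q^{-3}.$$

Consequently,

$$\|H'-H\|\le\|V'^TV'-V^TV\|+\Big\|\frac{e'e'^T}{c'}-\frac{e_1e_1^T}{c}\Big\|\le6\eta q^{-4}+2\eta q^{-2}+2\eta q^{-4}\le9\eta q^{-4}.$$

(iii) By (11), we have $x_{k+2}+d_{k+2}=u-H'g(u)$ and $\ell(1)=z-Hr$. Therefore

$$\begin{aligned}\|x_{k+2}+d_{k+2}-\ell(1)\|&\le(1+\|H\|)\|u-z\|+\|H'-H\|\,\|g(u)\|\\&\le3\tau(1+2q^{-2})+72q^6R\le8q^4R.\end{aligned}$$

Also $\ell(0)=p$ and $\|x_{k+2}-p\|\le q^4R$. The vector on the left of (18) is affine in $\theta$, so its norm is at most $(|1-\theta|+8\theta)q^4R$. ∎

We now show that either motion of the line decreases the merit function at the accelerated rate.

**Lemma 4.** *Under (14), there exist $\theta_0\in[0,2]$ and $\bar v\in\mathcal F$ such that*

$$\|\ell(t)-\bar v\|\le2q^4R,\qquad\Phi\big(\ell(\theta_0),\bar v\big)\le(1-q/12)R^2. \tag{20}$$

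**Proof.** If $|h|\le|\delta_0|/2$, then $\theta_0=\delta_0/(\delta_0+h)$ lies in $[2/3,2]$ and $\ell(\theta_0)=z-\theta_0r$. In that case (3) gives

$$2f(\ell(\theta_0))\le2f(z)-\theta_0(2-\theta_0)\|r\|^2. \tag{21}$$

(i) *Translation.* Here $\delta_0\ge3.9R$ and $|h|\le R$, so (21) applies. Moreover, $|1-\theta_0|\le1/2.9$, and hence $\theta_0(2-\theta_0)\ge0.88$.

Put $\bar v=v-tr$. Since $r\perp v-z$, convexity gives

$$r^T(v-x^*)=r^T(z-x^*)\ge0.$$

As $0<t<2$, we obtain $\|\bar v-x^*\|^2\le\|v-x^*\|^2+4\|r\|^2$. The test in Step 3 and (16) give $\|r\|^2\ge0.099q^3R^2$. Therefore

$$\Phi(\ell(\theta_0),\bar v)\le R^2-(0.88-4q^2)\,q^{-2}\|r\|^2\le(1-q/12)R^2.$$

Furthermore, $\delta_0+D=e^T(v-p)=4R+\hat D=t(4R+\hat h(4R))$. By (12) and (16),

$$\|\ell(t)-\bar v\|=|t(\delta_0+h)-\delta_0-D|\le t(\tau+\tau/q)\le2q^4R.$$

(ii) *Rotation.* Put

$$\tilde v=z-r/q^2,\qquad\bar v=(1-q)v+q\tilde v=z+(1-q)De-r/q.$$

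After the possible replacement of $\delta$ in Step 3, we still have $|F(\delta)|\le5\tau$. Hence (12) and (16) give

$$\|\ell(1/q)-\bar v\|=\frac{|(1-q)\delta_0+h-q(1-q)D|}{q}\le\frac{7\tau+\tau/q}{q}\le2q^4R.$$

The lower bound in (3), with $x=z$ and $x'=x^*$, says that $\Phi(z,\tilde v)\le\|r\|^2/q^4$. Since $r\perp v-z$, we also have $\|v-\tilde v\|^2\ge\|r\|^2/q^4$. Thus

$$\begin{aligned}\Phi(z,\bar v)&=(1-q)\Phi(z,v)+q\,\Phi(z,\tilde v)-q(1-q)\|v-\tilde v\|^2\\&\le(1-q)R^2+q^{-2}\|r\|^2.\end{aligned} \tag{22}$$

We claim that, whatever the value of $h$, some $\theta_0\in[0,2]$ satisfies

$$f(\ell(\theta_0))\le f(z)+(2\|r\|+3\tau)^2. \tag{23}$$

If $|h|\le|\delta_0|/2$, this follows from (21).

If $|h|>|\delta_0|/2$, the large value of $h$ forces $f$ to be nearly flat between $u$ and $p$. Indeed, (10) gives $\sqrt c\,|h|\le\|r\|$, so

$$\sqrt c\,\|s\|\le\sqrt c\,(|\delta_0|+3\tau)\le2\|r\|+3\tau.$$

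Since $z$ lies between $u$ and $p$, we have $g(u)^Ts\le0\le g(p)^Ts$. By convexity,

$$f(p)-f(z)\le g(p)^T(p-z)\le g(p)^Ts\le y^Ts=c\|s\|^2.$$

Thus (23) holds with $\theta_0=0$.

Combining (22) and (23), and using $\|r\|\le\|\hat r\|+\tau$, we obtain

$$\Phi(\ell(\theta_0),\bar v)\le(1-q)R^2+9q^{-2}(\|\hat r\|+3\tau)^2.$$

In a rotation, $\|\hat r\|^2\le q^3R^2/10$. The last term is therefore at most $0.91qR^2$, which proves (20). ∎

Lemmas 2–4 give the main result.

**Theorem 1.** *Assume (3) with $\kappa=L/\mu\ge10^4$. Let $x_0\in\mathcal F$ and $\omega\in[\kappa^9,\infty]$ be arbitrary. Then Algorithm 1 is well defined, all its step sizes are positive, and every iterate that it generates satisfies*

$$\|x_k-x^*\|\le13\,\kappa\,\exp\Big(-\frac k{60\sqrt\kappa}\Big)\|x_0-x^*\|.$$

*It stops only at $x^*$. Each cycle uses three projected gradients and $O(\log\kappa)$ directional derivatives. Apart from the projector, only a fixed number of vectors is stored.*

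**Proof.** We verify (14) by induction on the cycles. If Step 1 changes $R$, as it does in the first cycle, then $v=x_k$. By (5),

$$\Phi(z,v)\le\Phi(x_k,x_k)\le2\|g_k\|^2/q^4\le R^2.$$

Now suppose that (14) holds in a cycle. Take $\theta_0$ and $\bar v$ from Lemma 4, and put

$$x^+=x_{k+2}+\theta_0d_{k+2},\qquad v^+=x_{k+2}+t\,d_{k+2}.$$

Since $\theta_0\le2$ and $t\le1/q$, (18) and (20) give

$$\|x^+-\ell(\theta_0)\|\le27q^4R,\qquad\|v^+-\bar v\|\le9q^3R+11q^4R\le10q^3R.$$

By (13), (20) and $q\le10^{-2}$,

$$\sqrt{\Phi(x^+,v^+)}\le(1-q/24+37q^3)R\le(1-q/30)R.$$

Both $x^+$ and $v^+$ lie on the next search line, and $v^+$ is the point chosen in Step 5. Replacing $x^+$ by the minimizer on that line cannot increase $\Phi$. Hence (14) also holds in the next cycle if Step 1 leaves $R$ unchanged. This completes the induction. Lemmas 2 and 3 now show that all step sizes exist and are positive.

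Let $R_j$ be the value of $R$ after Step 1 for $k=2j$. Then

$$R_j\le(1-q/30)^jR_0,\qquad R_0=2\|g_0\|/q^2\le2\kappa\|x_0-x^*\|.$$

By (15), (17) and Step 4, both $x_{2j+1}$ and $x_{2j+2}$ lie within $6R_j$ of $x^*$. For $k\in\{2j+1,2j+2\}$ we have $j\ge k/2-1$. The stated bound follows because $12e^{q/30}\le13$.

The projected gradients of a cycle are those at $\hat z$, $x_{k+1}$ and $x_{k+2}$. All other evaluations are directional derivatives, and Lemma 2 bounds their number. ∎

**Remark 2.** For finite $\omega$, the steps can be written in the continuation form of [13]. For even $k$, the proof of Lemma 2 and strong convexity give

$$\alpha_k\|d_k\|\le2\|z-x_k\|\le2\|g_k\|/q^2\le4\kappa\|d_k\|.$$

Also, (17) and (19) give $\alpha_{k+1}<1$. In the original scale, every step size is therefore at most $4/\mu$. If $f$ is multiplied by a constant so that $\mu>4$, then $\alpha_k=\Delta t_k/(1+\Delta t_k)$ with $\Delta t_k>0$ for every $k$.

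## 4 Comparison with the Lower Bound

We report no numerical experiments. Instead, we check that no other time-stepping scheme can have a better order.

For any step sizes and scalings, the iteration (6) satisfies

$$x_{i+1}-x_i\in\operatorname{span}\{g_0,\dots,g_i\}. \tag{24}$$

The same is true of L-BFGS with any memory and of full BFGS, when their initial matrices are multiples of the identity. The following lower bound is classical [14, 15], and we include its short proof.

**Proposition 1.** *Let $0<\mu<L$ and $k\ge1$. There are a quadratic $f$ on $\mathbb R^{k+1}$ satisfying (3) and a point $x_0$ such that every iteration with property (24) has*

$$\|x_k-x^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|x_0-x^*\|.$$

**Proof.** Let $\lambda_0<\dots<\lambda_k$ be the extremal points of the Chebyshev polynomial $T_k$ transferred to $[\mu,L]$. Let $l_i$ be the values at zero of the corresponding Lagrange polynomials. Their signs alternate, so interpolation of the Chebyshev polynomial gives

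$$S:=\sum_i|l_i|=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k.$$

Take $f(x)=\frac12x^TQx$ with $Q=\operatorname{diag}(\lambda_i)$, and let $x_0$ have the entries $\sqrt{|l_i|}$. By (24), $x_k=\pi(Q)x_0$ for a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. The Cauchy–Schwarz inequality gives

$$1=\sum_il_i\pi(\lambda_i)\le\sqrt S\,\|x_k\|.$$

Since $\|x_0\|=\sqrt S$ and $x^*=0$, the result follows. ∎

Theorem 1 and Proposition 1 together determine the best worst-case iteration count that step sizes can give the memoryless BFGS method with the scalings (8), uniformly in the dimension. For $\kappa\ge10^4$ and $\epsilon\le1/\kappa$, it is

$$\Theta\big(\sqrt\kappa\,\log(1/\epsilon)\big).$$

Neither another scalar scaling nor a larger memory can improve this order. If every directional derivative is charged as a full gradient, the cost of Algorithm 1 exceeds this order by a factor $O(\log\kappa)$.

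## 5 Conclusion and Future Work

One secant pair and a suitable time-stepping scheme are enough to reach the optimal first-order rate on all smooth strongly convex problems with linear equality constraints. The BFGS formula already contains the two motions needed for acceleration, and the step size selects between them.

The theorem is a worst-case result in exact arithmetic. The scheme needs bounds for $\mu$ and $L$, and its steps may increase $f$. We have not optimized the constants or the exponent in $\omega\ge\kappa^9$.

The theorem does not cover the scaling $\sigma=y^Ty/y^Ts$ or the ratio test of [13]. To see where the proof fails for that scaling, take $f(\xi)=\frac12(\lambda\xi_1^2+\xi_2^2)$ and the search line $\xi_2=1$. The self-scaled matrix is then the identity, and every next search line passes through $(0,1-1/\lambda)$. A translation therefore overshoots when $\lambda<1/2$. Asl and Overton [3] find a related advantage of fixed scaling on a nonsmooth example.

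We leave open whether the optimal rate can be reached with the self-scaled formula, with one constant scaling and one step per line, or with steps that always decrease $f$.
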